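# LE CAM EQUIVALENCE OF POINT PROCESS AND DIFFUSION MODELS WITH AN UNKNOWN PERIOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider, on $[0,T]$, a Poisson process with intensity $\lambda(t)Y(t)$ and a diffusion with drift $2\sqrt{\lambda(t)Y(t)}$. The exposure $Y$ is known, deterministic and bounded away from zero and infinity. The function $\lambda$ is periodic and bounded away from zero, its shape lies in a Hölder ball of order $s$, and its unknown period ranges over a dense subset of a compact interval. It is shown that, if the first Fourier coefficient of the shape is bounded away from zero, the two models are asymptotically equivalent if and only if $s>2/3$. The classical threshold, valid for a known period, is $1/2$. Below $2/3$ both deficiencies tend to their maximal value 1. If the coefficient may be as small as $T^{-r}$, the threshold is $2/(3-2r)$ for $r<1/2$, and no smoothness suffices for $r\ge1/2$. Equivalence fails even for a single sinusoid whose amplitude is allowed to vanish.

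## 1. Introduction

Suppose that a Poisson process $\{N(t);\ 0\le t\le T\}$ is observed, with intensity
$$\lambda(t)\cdot Y(t),\tag{1.1}$$
where $Y$ is known and $\lambda$ is an unknown periodic function. In the competing model the observation is
$$dX(t)=2\sqrt{\lambda(t)Y(t)}\,dt+dW(t),\qquad 0\le t\le T,\tag{1.2}$$
where $W$ is a Brownian motion.

Leśkow [11] studied the multiplicative intensity model together with the equation $dX=\lambda_0(t)a(t,X)dt+dW$, of which (1.2) is the case $\lambda_0=\sqrt\lambda$, $a=2\sqrt Y$. He required only that the period belong to a given countable set, and he treated both models with one sieve and essentially one argument. This raises the question answered here: *when the period is unknown, are the two models asymptotically the same statistical experiment?*

We recall the notion involved [10]. For experiments $\mathcal E=(P_\lambda)$ and $\mathcal E'=(Q_\lambda)$ with a common parameter set, the *deficiency* and the *Le Cam distance* are
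$$\delta(\mathcal E,\mathcal E')=\inf_R\sup_\lambda\|RP_\lambda-Q_\lambda\|,\qquad \Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\}.$$
Here $R$ runs over Markov kernels and $\|P-Q\|=\sup_B|P(B)-Q(B)|\le1$. Let $\mathcal P_T$ and $\mathcal G_T$ be the experiments (1.1) and (1.2). They are *asymptotically equivalent* if $\Delta(\mathcal P_T,\mathcal G_T)\to0$ as $T\to\infty$. Every decision problem with bounded loss then has asymptotically the same risks in both.

With a known period and constant exposure, the data can be folded onto one period. The question then concerns a Hölder ball on a fixed interval, where the answer is classical. Equivalence holds for smoothness $s>1/2$ (Nussbaum [12], Grama and Nussbaum [8], Brown et al. [3]; see also [6]) and fails at $s=1/2$ (Brown and Zhang [4]). Ray and Schmidt-Hieber [13], [14] found the order of the deficiencies and the effect of small intensities.

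Estimation of an unknown period has been studied separately for point processes [1], [17] and for signals in white noise [5], [7], [16]. We know of no earlier Le Cam comparison of the two models in this setting. Since the period is a single number, estimable at the rate $T^{-3/2}$, one might expect it to leave the threshold $1/2$ unchanged. In fact it raises the threshold to $2/3$.

The following count, which is not used in the proofs, explains this number. A harmonic of index $k$ can have amplitude $k^{-s}$, so harmonics matter up to $K=T^{1/(2s)}$. An uncertainty $T^{-3/2}$ in the frequency spreads the $k$-th harmonic over a band of width $kT^{-3/2}$. These bands have total width about $K^2T^{-3/2}$, which tends to zero exactly when $s>2/3$. Poisson noise looks Gaussian through a vanishing bandwidth, but not through a bandwidth comparable to its intensity.

Section 2 proves equivalence above the threshold, by rearranging time along a space-filling curve. Section 3 proves that below the threshold the deficiencies tend to 1. It also shows that, at and below the threshold, no other choice of Gaussian drift restores equivalence.

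## 2. Gaussian approximation of periodic point process models

Fix $M>1$, $\rho>0$ and an interval $I=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$. Let $A\subset I$ be the set of admissible frequencies, i.e., reciprocals of periods. Write $e(x)=e^{2\pi ix}$, and let $\|\cdot\|_2$ be the norm of $L^2([0,T],dt)$. The positive constants $c,C$ may change from line to line and never depend on $T$.

For $s>0$ let $\mathcal F_s$ be the set of 1-periodic functions $F$ with
$$F\ge1/M,\qquad \|F\|_{C^s}\le M.\tag{2.1}$$
Here $\|F\|_{C^s}$ is the sum of the sup norms of $F,\dots,F^{(j)}$ and the $(s-j)$-Hölder constant of $F^{(j)}$, where $j$ is the largest integer below $s$. Let $\hat F(k)$ denote the Fourier coefficients. We consider two parameter sets:
$$\Lambda_T(s,r)=\{F(\theta\,\cdot):\ F\in\mathcal F_s,\ \theta\in A,\ |\hat F(1)|\ge\rho T^{-r}\},\qquad 0\le r\le\infty,$$
$$\Gamma_T(s,v)=\{F(\theta\,\cdot):\ F\in\mathcal F_s,\ |\theta-\theta_0|\le T^{-1-v}\},\qquad 0<v<1.$$
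For $r=\infty$ there is no condition on $\hat F(1)$. The second set describes a frequency known approximately, near a given $\theta_0\in I$. We assume:

**(A.1)** The function $Y$ is known, deterministic, measurable, and bounded away from zero and infinity on $[0,\infty)$.

**THEOREM 2.1.** *Assume* (A.1).

(a) *If $r<1/2$ and $s>2/(3-2r)$, then $\Delta(\mathcal P_T,\mathcal G_T)\to0$ on $\Lambda_T(s,r)$, for every $A\subset I$.*

(b) *If $s>1/(1+v)$, then $\Delta(\mathcal P_T,\mathcal G_T)\to0$ on $\Gamma_T(s,v)$, uniformly in $\theta_0\in I$.*

Since $\mathcal F_s\subset\mathcal F_1$ for $s>1$, we may take $s\le1$ in this section.

We use a standard formula throughout. If $P,P'$ are Poisson laws with intensities $f,f'$, or Gaussian laws with drifts $m,m'$, then
$$\int\Big(\frac{dP}{dP'}\Big)^2dP'=\exp\int\frac{(f-f')^2}{f'}\qquad\text{or}\qquad\exp\int(m-m')^2,\tag{2.2}$$
respectively. If the exponent tends to zero, so does $\|P-P'\|$. If it is bounded, then
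$$P\psi\le C(P'\psi)^{1/2}\quad\text{whenever }0\le\psi\le1.\tag{2.3}$$

The proof of the theorem rests on three lemmas. The first is the Poisson case of the theorem of Grama and Nussbaum [8, Sections 1 and 4.3].

**LEMMA 2.2.** *Let $1/2<\beta\le1$. Let $g$ range over the functions on $[0,1]$ with $1/C\le g\le C$ and $|g(x)-g(y)|\le C|x-y|^\beta$. As $n\to\infty$, the observation of independent Poisson variables with means $g(i/n)$, $1\le i\le n$, is asymptotically equivalent to the observation of $2\sqrt{ng(x)}\,dx+dW(x)$ on $[0,1]$.*

**LEMMA 2.3.** *Put $\beta=s(1+v)/2$ and $n_0=\int_0^TY\,dt$. For large $T$ there is a bimeasurable bijection $x:[0,T)\to[0,1)$ which carries $Y(t)dt$ to $n_0\,dx$ and has the following property. For every $\lambda\in\Gamma_T(s,v)$, the function $g=\lambda\circ x^{-1}$ satisfies*
$$|g(y)-g(y')|\le C\big(|y-y'|^\beta+T^{-\beta}\big).\tag{2.4}$$
*The constant does not depend on $\theta_0\in I$.*

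*Proof.* Let $p$ and $q$ be the least powers of two with $p\ge T^v$ and $q\ge T^{(1+v)/2}$. With braces denoting the fractional part, put
$$z(t)=\big(\{\theta_0t\},\ t/(pT)\big)\in[0,1)\times[0,1/p).$$
For $|\theta-\theta_0|\le T^{-1-v}$ we have $|(\theta-\theta_0)(t-t')|\le2|t-t'|/(pT)$. Hence
$$|\lambda(t)-\lambda(t')|\le C|z(t)-z(t')|^s.\tag{2.5}$$

Cut the rectangle into $q^2/p\asymp T$ half-open squares of side $1/q$. A row of squares corresponds to a time interval of length $pT/q\to\infty$. The preimage of each square therefore has length of order $pT/q^2\asymp1$, and its mass under $Y\,dt$ is at least $c$.

The rectangle consists of $p$ square blocks of side $1/p$. Number the small squares block by block, following Hilbert's curve [15] from the lower left to the lower right corner of each block. Each aligned run of $4^j\le(q/p)^2$ consecutive squares then fills a square of side $2^j/q$, and consecutive runs touch. Thus, for $1\le l\le q^2/p$, points in squares whose numbers differ by less than $l$ are at distance at most
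$$C\big(\sqrt l/q+lp/q^2\big)\le C(l/T)^{(1+v)/2}.\tag{2.6}$$

Order the points $t$ first by the number of the square containing $z(t)$, and then by size. Let $x(t)$ be the mass of the predecessors of $t$, divided by $n_0$. Each square has as its preimage a finite union of intervals, so $x$ is a bijection of the required kind. The numbers of the squares containing $z(t)$ and $z(t')$ differ by at most $1+CT|x(t)-x(t')|$. Now (2.5) and (2.6) give (2.4). ∎

**LEMMA 2.4.** *Let $r<1/2<s$ and $0<v<1/2-r$. In each of the models (1.1) and (1.2) there is an estimator $\hat\theta$, with finitely many values in $I$, such that $P(|\hat\theta-\theta|>T^{-1-v})\to0$ uniformly on $\Lambda_T(s,r)$.*

*Proof.* In (1.1) put $G=F$ and $dZ=dN/Y$. In (1.2) put $G=\sqrt F$ and $dZ=dX/(2\sqrt Y)$. In both cases $dZ$ has mean $G(\theta t)dt$.

Let $c_k=\hat G(k)$. Then $|c_k|\le C|k|^{-s}$ for $k\ne0$, and $\sum|c_k|\le C$ by Bernstein's theorem [9, Section I.6]. Two consecutive coefficients have modulus at least $\kappa=cT^{-r}$, for a known $c$. For $G=F$ these are $c_0$ and $c_1$. For $G=\sqrt F$ the claim follows from
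$$|\hat F(1)|\le\sum_k|c_k||c_{k+1}|\le2\sum_j|c_j|\cdot\max_k\min(|c_k|,|c_{k+1}|).$$

For $\xi$ in the grid $(4T)^{-1}\mathbb Z\cap[-T,T]$ put
$$D_1(\xi)=\frac2T\int_0^{T/2}e(-\xi t)\,dZ,\qquad D_2(\xi)=\frac2T\int_{T/2}^{T}e(-\xi t)\,dZ.$$
Let $\tau=T^{-1/2}\log T=o(\kappa)$. Apply Bernstein's inequality, or the Gaussian tail bound, at the $O(T^2)$ grid points. With probability tending to 1 uniformly, all these integrals are within $\tau$ of their means. We work on this event.

Let $k\theta$ be a multiple of $\theta$ nearest to $\xi$, and put $u=T(k\theta-\xi)$. The other harmonics contribute $O(1/T)$, so
$$D_1(\xi)=c_k\varphi(u)+O(\tau),\qquad D_2(\xi)=c_k\varphi(u)e(u/2)+O(\tau),$$
where $\varphi(u)=\int_0^1e(uy/2)\,dy$. Note that $|\varphi(u)|>0.99$ for $|u|\le1/8$, that $|\varphi(u)|<0.91$ for $|u|\ge1/2$, and that $|\varphi(u)|\le1/|u|$. In particular, $|D_1(\xi)|\ge\kappa/2$ implies
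$$|c_k|\ge\kappa/3,\qquad |k|=o(T),\qquad |\xi-k\theta|=o(1).\tag{2.7}$$

Call $\xi$ a *peak* if $|D_1(\xi)|\ge\kappa/2$ and $\xi$ maximizes $|D_1|$ among the grid points within $\theta_-/4$ of it. Comparison with the grid point nearest to $k\theta$ shows that a peak has $|u|\le1/2$. The usual phase correction then gives the *refined peak*
$$\xi+\frac1{\pi T}\arg\frac{D_2(\xi)}{D_1(\xi)}=k\theta+O\Big(\frac\tau{\kappa T}\Big).$$

Conversely, every $k$ with $|c_k|\ge\kappa$ produces a peak. Indeed, by (2.7), a maximizer of $|D_1|$ within $\theta_-/3$ of $k\theta$ lies within $o(1)$ of $k\theta$.

Among the differences of refined peaks that exceed $\theta_-/2$, the smallest therefore equals $\theta+O(T^{-3/2+r}\log T)$. Round it to a grid of mesh at most $T^{-2}$ in $I$. If there is no such difference, take $\hat\theta=\theta_-$. ∎

*Proof of Theorem 2.1.* (b) Here $1/2<\beta<1$. The map $x$ of Lemma 2.3 turns $N$ into a Poisson process on $[0,1)$ with intensity $n_0g$. It turns $X$ into
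$$y\mapsto\int\mathbf 1\{x(t)\le y\}\sqrt{Y(t)/n_0}\,dX(t),$$
which is a Brownian motion with drift $2\sqrt{n_0g}$. Both transformations are invertible and free of $\lambda$.

With $C$ from (2.4), put $\tilde g(y)=\inf_{y'}\{g(y')+C|y-y'|^\beta\}$. This function is $\beta$-Hölder with constant $C$, lies between $1/M$ and $M$, and differs from $g$ by at most $CT^{-\beta}$.

Let $n=\lceil n_0\rceil\asymp T$. Replace $n_0g(y)$ by $n\tilde g(y)$ in the Gaussian model, and by $n\tilde g(\lceil ny\rceil/n)$ in the Poisson model. The exponents in (2.2) are $O(T^{1-2\beta})$, so the laws change by $o(1)$. In the new Poisson model the counts in the $n$ cells are sufficient, and Lemma 2.2 applies.

(a) Choose $0<v<1/2-r$ with $s(1+v)>1$. We split the sample as in [12]. Let $\mathcal P',\mathcal G'$ be the experiments with $Y/2$ in place of $Y$. By sufficiency, $\mathcal P_T$ is equivalent to $\mathcal P'\otimes\mathcal P'$, and $\mathcal G_T$ to $\mathcal G'\otimes\mathcal G'$.

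Let $\mathcal E$ be either $\mathcal P'$ or $\mathcal G'$. Compute $\hat\theta$ from $\mathcal E$ by Lemma 2.4, and apply to the other factor the kernels of part (b) with $\theta_0=\hat\theta$. This gives $\Delta(\mathcal E\otimes\mathcal P',\mathcal E\otimes\mathcal G')\to0$. We may thus pass from $\mathcal P'\otimes\mathcal P'$ to $\mathcal P'\otimes\mathcal G'$, and from there to $\mathcal G'\otimes\mathcal G'$. ∎

**Remark 2.5.** The estimates depend on $Y$ only through its two bounds. Theorem 2.1 therefore holds conditionally on the path of a random exposure with these bounds, provided that (1.1) and (1.2) describe the conditional laws. Exposures driven by the past of $N$ are not covered.

## 3. Nonequivalence of point process and diffusion models

We now add two assumptions. The first ensures that $\Lambda_T(s,r)$ leaves room for perturbations.

**(A.2)** The number $\rho$ is so small that $1+2\rho\cos2\pi x$ satisfies both inequalities in (2.1) strictly.

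**(A.3)** The set $A$ is dense in $I$. For example, it may consist of the rational points of $I$.

A *Gaussian shift experiment* is one of the form $dX=m_\lambda(t)dt+dW$, with an arbitrary map $\lambda\mapsto m_\lambda\in L^2[0,T]$, which may depend on $T$.

**THEOREM 3.1.** *Assume* (A.1)–(A.3).

(a) *Both $\delta(\mathcal P_T,\mathcal G_T)$ and $\delta(\mathcal G_T,\mathcal P_T)$ tend to $1$ on each of the following parameter sets:*

- *$\Lambda_T(s,r)$ with $r<1/2$ and $s<2/(3-2r)$;*
- *$\Lambda_T(s,r)$ with $r\ge1/2$ and any $s>0$;*
- *$\Gamma_T(s,v)$ with $s<1/(1+v)$.*

(b) *Both deficiencies have a positive lower limit, and $\liminf\Delta(\mathcal P_T,\mathcal H_T)>0$ for every family $\mathcal H_T$ of Gaussian shift experiments, on each of the following parameter sets:*

- *$\Lambda_T(s,r)$ with $r<1/2$ and $s\le2/(3-2r)$;*
- *$\Gamma_T(s,v)$ with $s\le1/(1+v)$;*
- *the sinusoids $1+a\cos2\pi\theta t+b\sin2\pi\theta t$ with $\theta\in A$ and $a^2+b^2\le1/4$.*

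Each part needs one lemma. In both lemmas, the parameters and the function $\lambda_*$ may depend on $T$ and are uniformly bounded away from zero and infinity. The laws $P_*$ and $Q_*$ correspond to $\lambda_*$, and $d\tilde N=dN-\lambda_*Y\,dt$.

The first lemma is a counting argument of the kind used in rate-distortion theory. To the relevant precision, a point pattern carries only $O(T\log T)$ bits.

**LEMMA 3.2.** *Let $|\lambda_*'|\le C$, and let $\Xi\subset T^{-1}\mathbb Z\cap(0,T^2]$ have $d\ge T^{1+\varepsilon}$ elements, with $\varepsilon>0$ fixed. Put $\mu=(\log T)^{1/4}$ and $h_\xi(t)=T^{-1/2}\cos2\pi\xi t$. Suppose that for each $\xi\in\Xi$ there is a parameter $\lambda_\xi$ with*
$$\|\lambda_\xi-\lambda_*-\mu h_\xi\|_2\le C.$$
*Then both deficiencies tend to $1$.*

*Proof.* Let $P_\xi$ be the Poisson law with intensity $(\lambda_*+\mu h_\xi)Y$. Let $Q_\xi$ be the Gaussian law with drift $2\sqrt{\lambda_*Y}+\mu h_\xi\sqrt{Y/\lambda_*}$. These differ from the intensity and the drift of $\lambda_\xi$ by $O(1)$ in $L^2$.

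We shall construct functions $0\le\psi_\xi\le1$ such that
$$\min_\xi P_\xi\psi_\xi\to1,\qquad \sup_R\frac1d\sum_\xi(RQ_\xi)\psi_\xi\to0,\tag{3.1}$$
and then functions with the same property for $P$ and $Q$ interchanged. By (2.3) and Jensen's inequality, these relations carry over to the laws of the $\lambda_\xi$. That proves the lemma.

*Step 1: moments.* Put
$$S_\xi=\int h_\xi\,d\tilde N,\qquad Z_\xi=\int h_\xi\sqrt{Y/\lambda_*}\,\big(dX-2\sqrt{\lambda_*Y}\,dt\big).$$
Fix $\eta\in\Xi$ and consider the laws $P_\eta$ and $Q_\eta$. The variances of $S_\xi$ and $Z_\xi$ are at most $C$. Their means are $\mu\int h_\xi h_\eta Y$ and $\mu\int h_\xi h_\eta Y/\lambda_*$. For $\xi=\eta$ these are at least $3a\mu$, with a constant $a>0$. The $h_\xi$ are orthogonal with squared norm $1/2$, so Bessel's inequality gives
$$\sum_\xi(ES_\xi)^2+\sum_\xi(EZ_\xi)^2\le C\mu^2.\tag{3.2}$$

Let $L_\xi=dP_\xi/dP_*$, $L'_\xi=dQ_\xi/dQ_*$ and $b=T^{\varepsilon/4}$. By (2.2), under $P_*$ and $Q_*$,
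$$E(L_\xi-b)_++E(L'_\xi-b)_+\le2e^{C\mu^2}/b\to0.\tag{3.3}$$

*Step 2: rounding.* Call $N$ *moderate* if $N(T)\le C_1T$. Choose $C_1$ so that this has probability $1-o(1)$, uniformly under the $P_\xi$. Let $N^\circ$ be obtained by rounding the points $t_i$ of $N$ down to multiples of $T^{-4}$. Moderate configurations give at most $\exp(CT\log T)$ values of $N^\circ$. For such configurations, rounding changes $S_\xi$ and
$$\log L_\xi=\sum_i\log\big(1+\mu h_\xi(t_i)/\lambda_*(t_i)\big)-\mu\int h_\xi Y$$
by $o(1)$, uniformly in $\xi$.

*Step 3: concentration.* Under $Q_*$ and every $Q_\eta$, the covariance matrix of $(Z_\xi)$ has operator norm at most $C$. Consider at most $\exp(CT\log T)$ functions $\Phi$ of this vector, each with Euclidean Lipschitz constant at most $\mu b/\sqrt d$. Gaussian concentration and the maximal inequality [2, Theorems 5.5 and 2.5] give, for large $T$,
$$E\max_\Phi|\Phi-E\Phi|\le C\mu b\sqrt{T\log T/d}\le T^{-\varepsilon/5}.\tag{3.4}$$

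*Step 4: kernels from $X$ to $N$.* Put $B(N)=\{\xi:S_\xi(N^\circ)>a\mu\}$. Let $\psi_\xi$ be the indicator of the event that $N$ is moderate, $|B(N)|\le d/\mu$ and $\xi\in B(N)$.

Under $P_\eta$, Chebyshev's inequality gives $\eta\in B(N)$ with probability $1-o(1)$. By (3.2), the expectation of $|B(N)|$ over moderate $N$ is at most $Cd/\mu^2$. This proves the first relation in (3.1).

Let $\mathcal B$ consist of the empty set and those $B(N)$, with $N$ moderate, which have at most $d/\mu$ elements. For any kernel $R$, by (3.3),
$$\frac1d\sum_\xi(RQ_\xi)\psi_\xi\le E_{Q_*}\max_{B\in\mathcal B}\frac1d\sum_{\xi\in B}\min(L'_\xi,b)+o(1).$$
Each $\min(L'_\xi,b)$ is a $\mu b$-Lipschitz function of $Z_\xi$ with mean at most 1. By (3.4) the right side is at most $1/\mu+o(1)$.

*Step 5: kernels from $N$ to $X$.* Put $\chi(z)=\min(1,(z-a\mu)_+)$. Let $\mathcal W$ be the set of vectors $w=(\min(L_\xi(N^\circ),b))_\xi$ with $N$ moderate. Write
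$$\bar w=\frac1d\sum_\xi w_\xi,\qquad \Phi_w=\frac1d\sum_\xi w_\xi\chi(Z_\xi).$$
Since $\chi(z)\le z^2/(a\mu)^2$, inequality (3.2) gives $E_{Q_\eta}\Phi_w\le C\bar w/\mu^2+Cb/d$. By (3.4), the event
$$\Omega_0=\{\Phi_w\le(1+\bar w)/\mu\ \text{ for all }w\in\mathcal W\}$$
has $Q_\eta$-probability $1-o(1)$, uniformly in $\eta$. Hence $\psi_\xi=\chi(Z_\xi)\mathbf 1_{\Omega_0}$ satisfies $\min_\xi Q_\xi\psi_\xi\to1$.

On the other hand, rounding changes $L_\xi$ by a factor between $1/2$ and $2$. So for every moderate $N$ and *every* $X$,
$$\frac1d\sum_\xi L_\xi(N)\psi_\xi(X)\le\frac2\mu\Big(1+\frac2d\sum_\xi L_\xi(N)\Big)+\frac1d\sum_\xi(L_\xi(N)-b)_+.$$
Integrate against $R(N,dX)P_*(dN)$, use (3.3), and add the probability that $N$ is not moderate. This gives $d^{-1}\sum_\xi(RP_\xi)\psi_\xi\le6/\mu+o(1)$, uniformly in $R$. ∎

At the threshold only about $T$ frequencies are available, and the counting fails. We use instead the classical link between deficiency and couplings of likelihood ratios (cf. [10], [12]). Such a coupling would force an integral over a bounded number of Poisson points to be nearly normal.

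**LEMMA 3.3.** *Let $\lambda_*$ be a parameter, and let $\theta_0\in I$ and $C_0$ be fixed. Suppose that for each sufficiently small fixed $\mu>0$ and all large $T$ there are positive integers $K$ and $J\le T$, with $T/C_0\le KJ\le C_0T$, having the following property. Whenever $h$ is the real or imaginary part of*
$$h_{kl}(t)=T^{-1/2}e\big((k\theta_0+l/T)t\big),\qquad K\le k\le3K-2,\quad0\le l\le2J-2,$$
*some parameter $\lambda$ satisfies $\|\lambda-\lambda_*-\mu h\|_2\le C_0\mu^2$ and $\sup_{[0,T]}|\lambda-\lambda_*|=o(1)$, uniformly in $h$. Then the conclusions of Theorem* 3.1(b) *hold.*

*Proof.* Suppose that, along a sequence $T\to\infty$, one of the two deficiencies or the distance $\Delta(\mathcal P_T,\mathcal H_T)$ tends to zero. Let $Q_\lambda$ and $m_\lambda$ be the laws and drifts of the Gaussian experiment concerned. Constants below do not depend on $\mu$, and $o(1)$ is uniform over the parameters in the hypothesis.

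*Step 1: matching norms.* For such a parameter put
$$u=\lambda/\lambda_*-1,\qquad\sigma^2=\int u^2\lambda_*Y\le C\mu^2,\qquad m=m_\lambda-m_{\lambda_*}.$$
Then $\|m\|_2^2=\sigma^2+o(1)$. For $\mathcal G_T$ this follows from $\sup|u|\to0$.

For $\mathcal H_T$ we use Hellinger affinities, which do not decrease under kernels and are uniformly continuous in total variation. The affinities $\exp(-\frac12\int(\sqrt\lambda-\sqrt{\lambda_*})^2Y)$ and $\exp(-\|m\|_2^2/8)$ therefore differ by $o(1)$, which gives the claim.

It follows that $L=dP_\lambda/dP_*$ and $L'=dQ_\lambda/dQ_*$ both have second moment $e^{\sigma^2}+o(1)$. Their third moments, $\exp\int(3u^2+u^3)\lambda_*Y$ and $\exp(3\|m\|_2^2)$, are bounded.

*Step 2: coupling.* Suppose that $\sup_\lambda\|RP_\lambda-Q_\lambda\|\le\varepsilon$, where $0<\varepsilon\to0$. The opposite direction is symmetric. Draw $N\sim P_*$ and $X'\sim R(N,\cdot)$. Then draw $X\sim Q_*$ so that $X\ne X'$ has probability at most $\varepsilon$. With $\psi=\min(L',\varepsilon^{-1/4})$,
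$$E[L\psi(X')]=(RP_\lambda)\psi\ge Q_\lambda\psi-\varepsilon^{3/4}\ge E[L'^2]-C\varepsilon^{1/4}.$$
By the Cauchy–Schwarz inequality, replacing $X'$ by $X$ changes the left side by at most $C\varepsilon^{1/4}$. Hence $E[LL']\ge E[L'^2]-o(1)$, and so $E(L-L')^2=o(1)$.

Next,
$$E\Big(L-1-\int u\,d\tilde N\Big)^2=e^{\sigma^2}-1-\sigma^2\le C\mu^4.$$
For large $T$ the same bound holds for $L'-1-\int m\,dW$. Divide by $\mu$ and combine real and imaginary parts. We obtain centred, jointly Gaussian complex variables $V_{kl}$ such that, for large $T$,
$$E|U_{kl}-V_{kl}|^2\le C\mu^2,\qquad\text{where }U_{kl}=\int\frac{h_{kl}}{\lambda_*}\,d\tilde N.\tag{3.5}$$

*Step 3: a localized combination.* Put $\phi_n(x)=\big(n^{-1}\sum_{j=0}^{n-1}e(jx)\big)^2$. It has frequencies $0,\dots,2n-2$ and coefficients in $[0,1/n]$. Its modulus is the Fejér kernel divided by $n$, so
$$|\phi_n(x)|\le\min\big(1,(2n\operatorname{dist}(x,\mathbb Z))^{-2}\big),\qquad\int_0^1|\phi_n|=\frac1n,\qquad\int_0^1|\phi_n|^2\ge\frac2{3n}.$$
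For $\omega=(x,y,z)\in[0,1]^3$ define
$$g_\omega(t)=\operatorname{Re}\big[e(z+K\theta_0t)\,\phi_K(\theta_0t-x)\,\phi_J(t/T-y)\big].$$

Cover $[0,T]$ by consecutive intervals of length $1/\theta_0$. On each of them, $|\phi_K(\theta_0t-x)|$ has integral $1/(\theta_0K)$. The suprema of $|\phi_J(t/T-y)|$ over these intervals add up to at most $CT/J$. Therefore
$$\|g_\omega\|_2^2\le\int_0^T|g_\omega|\,dt\le C,\qquad\int\|g_\omega\|_2^2\,d\omega\ge\frac{2T}{9KJ}\ge c.\tag{3.6}$$

The variable $U_\omega=\int(g_\omega/\lambda_*)\,d\tilde N$ can be written as
$$U_\omega=\sqrt T\,\operatorname{Re}\sum_{k,l}a_{kl}\,e\big(z-(k-K)x-ly\big)U_{kl},\qquad0\le a_{kl}\le\frac1{KJ}.$$
Define $V_\omega$ by the same formula with $V_{kl}$ in place of $U_{kl}$. Parseval's identity in $(x,y)$ and (3.5) give
$$\int E(U_\omega-V_\omega)^2\,d\omega\le\frac{CT\mu^2}{KJ}\le C\mu^2.$$
By (3.6), the set of $\omega$ with $\|g_\omega\|_2^2\ge c/2$ has measure bounded away from zero. So there is an $\omega$ with $\operatorname{Var}U_\omega\ge c_1>0$ and $E(U_\omega-V_\omega)^2\le C\mu^2$.

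*Step 4: contradiction.* For small $\mu$ the normal variable $V_\omega$ has variance at least $c_1/2$. For $w>0$, by (3.6),
$$|Ee^{iwU_\omega}|=\exp\Big(-\int\big(1-\cos(wg_\omega/\lambda_*)\big)\lambda_*Y\Big)\ge e^{-C_2w}.$$
Comparison of the two characteristic functions gives
$$e^{-C_2w}-e^{-c_1w^2/4}\le Cw\mu.$$
Fix $w$ so large that the left side is positive. The inequality then fails for small $\mu$. ∎

*Proof of Theorem 3.1.* For fixed $T$, the function $F(\theta\,\cdot)$ depends continuously on $\theta$ in the sup norm on $[0,T]$. By (A.3), each frequency chosen below can therefore be moved into $A$, when necessary, without affecting the estimates.

We treat $\Gamma_T(s,v)$ together with the case $r<1/2$ of $\Lambda_T(s,r)$. For the former put $\rho_T=0$. For the latter put $\rho_T=\rho T^{-r}$ and $v=1/2-r$, and fix $\theta_0\in A$ in the interior of $I$. In both cases the threshold is $1/(1+v)$, and $\rho_TT^{1/2-v}\le\rho$.

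Take $\lambda_*(t)=1+2\rho_T\cos2\pi\theta_0t$. We use the parameters $\lambda=F(\theta\,\cdot)$ with
$$F(x)=1+2\rho_T\cos2\pi x+\mu T^{-1/2}\cos2\pi kx,\qquad k\ge2,\tag{3.7}$$
or with a sine in the last term. That term has $C^s$-norm at most $C\mu T^{-1/2}k^s$. When this is small, (A.2) shows that $F\in\mathcal F_s$, and $\hat F(1)=\rho_T$. Moreover,
$$\|2\rho_T(\cos2\pi\theta t-\cos2\pi\theta_0t)\|_2\le C\rho_TT^{3/2}|\theta-\theta_0|\le CT^{1+v}|\theta-\theta_0|.\tag{3.8}$$

(a) Let $s(1+v)<1$. Choose $\alpha$ with $(1+v)/2<\alpha<\min(1,1/(2s))$, and put $K=\lfloor T^\alpha\rfloor$. Let $\Xi$ consist of the points of $T^{-1}\mathbb Z$ in the intervals
$$[k\theta_0,\ k(\theta_0+T^{-1-v})],\qquad K\le k<2K.$$
For large $T$ these intervals are disjoint. Since $\alpha>v$, we have $|\Xi|\ge cT^{2\alpha-v}$, and $2\alpha-v>1$.

For $\xi$ in the $k$-th interval use (3.7) with $\theta=\xi/k$ and $\mu=(\log T)^{1/4}$. Then $\mu T^{-1/2}k^s\to0$, and (3.8) is bounded. Lemma 3.2 applies.

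If $r\ge1/2$, choose $0<\alpha<\min(1,1/(2s))$ and take
$$k=\lfloor T^\alpha\rfloor,\qquad\Xi=kI\cap T^{-1}\mathbb Z,\qquad\lambda_*=1.$$
Then $|\Xi|\ge cT^{1+\alpha}$. Use (3.7) with $\rho_T=\rho T^{-r}$ and $\theta=\xi/k$. The first harmonic has $L^2$-norm at most $2\rho$, so Lemma 3.2 applies again.

(b) Let $s(1+v)\le1$, so that $s<1$. For a small fixed $\mu$ put
$$K=\lceil\mu^{-1}T^{(1+v)/2}\rceil,\qquad J=\lceil\mu T^{(1-v)/2}\rceil.$$
Then $KJ/T\to1$. For $k,l$ as in Lemma 3.3 use (3.7), or its sine version, with $\theta=\theta_0+l/(kT)$. For large $T$,
$$|\theta-\theta_0|\le3\mu^2T^{-1-v},\qquad\mu T^{-1/2}k^s\le C\mu^{1-s}.$$
These functions are therefore parameters, and (3.8) is at most $C\mu^2$. Also $\sup_{[0,T]}|\lambda-\lambda_*|=O(T^{-v}+T^{-1/2})$. Lemma 3.3 applies.

For the sinusoids apply Lemma 3.3 with $\lambda_*=1$, $\theta_0=\theta_-$, $K=1$ and $J=\lceil cT\rceil$, where $c=\min(1,\theta_+-\theta_-)/4$. ∎

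**COROLLARY 3.4.** *Under* (A.1)–(A.3), *the models (1.1) and (1.2) are asymptotically equivalent on $\Lambda_T(s,r)$ if and only if $r<1/2$ and $s>2/(3-2r)$. In particular, for $r=0$ they are equivalent if and only if $s>2/3$. On $\Gamma_T(s,v)$ they are equivalent if and only if $s>1/(1+v)$.*

**Remark 3.5.** For $r=0$, a single convergent sequence of periods can already raise the threshold to $2/3$. Take $A=\{1+1/j:\ j\ge1\}\subset I=[1,2]$ and $\theta_0=1$. The proof uses only frequencies in $[1,1+T^{-3/2}]$, and each of them is within $T^{-3}$ of $A$. The shapes (3.7) used there have $|F'|\le CT^{1/2}$. Moving the frequency into $A$ thus changes $\lambda$ by $O(T^{-1})$ in $L^2$, and both lemmas still apply. We do not determine the threshold for every nowhere dense set $A$.

**Remark 3.6.** The proof for sinusoids uses $O(T)$ candidate periods, which is the order of the number of periods in the sieve of [11]. For a suitably listed set of periods, the two models thus already differ on the trigonometric polynomials of degree one in that sieve.

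## REFERENCES

[1] E. Belitser, P. Serra and H. van Zanten, *Estimating the period of a cyclic non-homogeneous Poisson process*, Scand. J. Statist. 40 (2013), pp. 204–218.

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[3] L. D. Brown, A. V. Carter, M. G. Low and C.-H. Zhang, *Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift*, Ann. Statist. 32 (2004), pp. 2074–2097.

[4] L. D. Brown and C.-H. Zhang, *Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2*, Ann. Statist. 26 (1998), pp. 279–287.

[5] I. Castillo, *Semi-parametric second-order efficient estimation of the period of a signal*, Bernoulli 13 (2007), pp. 910–932.

[6] V. Genon-Catalot, C. Larédo and M. Nussbaum, *Asymptotic equivalence of estimating a Poisson intensity and a positive diffusion drift*, Ann. Statist. 30 (2002), pp. 731–753.

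[7] G. K. Golubev, *Estimating the period of a signal of unknown shape corrupted by white noise*, Problems Inform. Transmission 24 (1988), pp. 288–299.

[8] I. Grama and M. Nussbaum, *Asymptotic equivalence for nonparametric generalized linear models*, Probab. Theory Related Fields 111 (1998), pp. 167–214; arXiv:2412.15057.

[9] Y. Katznelson, *An Introduction to Harmonic Analysis*, 3rd ed., Cambridge University Press, 2004.

[10] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, New York 1986.

[11] J. Leśkow, *Sieve-based maximum likelihood estimator for almost periodic stochastic process models*, Probab. Math. Statist. 14 (1993), pp. 11–24.

[12] M. Nussbaum, *Asymptotic equivalence of density estimation and Gaussian white noise*, Ann. Statist. 24 (1996), pp. 2399–2430.

[13] K. Ray and J. Schmidt-Hieber, *The Le Cam distance between density estimation, Poisson processes and Gaussian white noise*, Math. Stat. Learn. 1 (2018), pp. 101–170.

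[14] — *Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities*, Ann. Inst. H. Poincaré Probab. Statist. 55 (2019), pp. 2195–2208.

[15] H. Sagan, *Space-Filling Curves*, Springer, New York 1994.

[16] P. Serra, *A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation*, arXiv:2611.00821 (2026).

[17] D. Vere-Jones, *On the estimation of frequency in point-process data*, J. Appl. Probab. 19A (1982).
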